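# Dimension-Free Verification of Log-Concave Sampling and Integration via Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling and the exponential mechanism require a draw from a density proportional to $e^{-f}$. Someone who is handed such a draw cannot tell whether it was produced correctly, and replaying the sampler takes a number of gradients that must grow with the dimension. We determine how many gradients are needed to certify the draw when $f$ is strongly convex and smooth with condition number $\kappa$. In every dimension $d\ge\kappa$ the answer is $\Theta(\sqrt\kappa)$. The same protocol certifies $\int e^{-f}$ to relative error $\epsilon$ with $O(\sqrt\kappa/\epsilon)$ gradients. This is optimal in high dimension up to a factor $\sqrt{\log(1/\epsilon)}$, whereas computing the integral takes nearly $d/\epsilon^2$ gradients. The protocol uses public coins, is sound against unbounded provers, and takes polynomial time for both parties. Its main test is that a regularized objective has a small gradient.

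## 1 Introduction

Many guarantees in machine learning are statements about the distribution of an output. The exponential mechanism (McSherry & Talwar, 2007) is private only if it samples from the right Gibbs measure. Bayesian inference relies on correct posterior samples and normalizing constants. When another party runs the sampler, these guarantees rest on trust.

Bell et al. (2024) asked whether the output of a probabilistic mechanism run by an untrusted party can be certified efficiently, and gave protocols for additive noise. Bell et al. (2025) then showed that certification can cost less than the mechanism itself. Their idea is that a small gradient confines a point to a small ball around the minimizer of a regularized objective. Once certified noise is added, it no longer matters how the prover found the point.

This paper resolves the question, in terms of gradient queries, for smooth strongly log-concave distributions. The difficulty is that a Gibbs sample has no unique correct value. A prover who samples from only half of the distribution returns points that each look legitimate. We know of no earlier single-prover method that excludes this with fewer gradients than a sampler uses.

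We begin with a limit on every verifier. A prover can pretend that the potential has one extra steep wall, hidden among many real ones.

**Theorem 1.1 (Cost of Any Certification (Informal)).** *Certifying a sample takes $\Omega(\sqrt{\min(\kappa,d)})$ queries. In high dimension, certifying the normalizing constant to relative error $\epsilon$ takes $\tilde\Omega(\sqrt\kappa/\epsilon)$ queries.*

To match this bound, we make sampling end in an optimization problem. Stochastic localization (Eldan, 2013) adds a growing regularizer and a random linear term to $f$ until the distribution concentrates near a minimizer. We let the prover guide this process and apply the gradient test of Bell et al. (2025) at its end. The verifier restricts the prover's moves so that *an error made at any time survives to that test with noticeable probability*.

**Theorem 1.2 (Dimension-Free Certification (Informal)).** *A polynomial-time public-coin protocol certifies a sample, to any inverse-polynomial accuracy and with soundness error $\beta$, using $O(\sqrt\kappa\log(1/\beta))$ queries. With $O(\sqrt\kappa\log(1/\beta)/\epsilon)$ queries it also certifies the normalizing constant to relative error $\epsilon$.*

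In summary, the paper contributes:

1. Lower bounds that hold for all interactive protocols (Section 3).
2. A matching protocol, whose query count is below known lower bounds for sampling and for integration (Section 4).
3. Certification of exponential mechanisms with a dimension-free number of passes over the data (Section 5).

Section 6 adds a companion result for the volume of a convex body, with no limit on computation.

### 1.1 Related Works

**Log-Concave Sampling and Integration.** Recent samplers use $\tilde O(\kappa^{2/3}d^{1/3})$ gradients (Chen et al., 2026a), or $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start (Chen et al., 2026b). For $\kappa=2$ and constant accuracy, $d^{o(1)}$ queries suffice with unrestricted computation, and $\Omega(\log d)$ are necessary (OpenAI, 2026). Even Gaussians require $\tilde\Omega(\min(\sqrt\kappa\log d,d))$ queries (Chewi et al., 2023). Estimating the normalizing constant requires $d^{1-o(1)}/\epsilon^{2-o(1)}$ queries at $\kappa=3$ (Ge et al., 2020). At constant $\kappa$ our verifier needs $O(1)$ queries for a sample and $O(1/\epsilon)$ for the integral.

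**Certifying Randomized Mechanisms.** Biswas & Cormode (2022), Bell et al. (2024) and Pang et al. (2026) certify noise generation. Kwon & Fan (2025) certify an exponential mechanism by evaluating the utility on its whole range. Sampling protocols descending from Goldwasser & Sipser (1986), such as that of Holenstein & Künzler (2013), limit how far a prover can inflate probabilities. They do not rule out an understated normalizing constant. Canetti et al. (2025) certify samples and sums with two provers, one of them honest. The query formulation studied here is, to our knowledge, new.

**Checking Samplers After the Fact.** Stein discrepancies (Gorham & Mackey, 2015) assess a collection of points. Importance weights give stochastic lower bounds on the normalizing constant (Neal, 2001; Richter & Berner, 2023), and our Lemma 4.1(a) is that standard argument. The upper bounds of Grosse et al. (2015) need a trusted exact sample. The closest analysis to ours controls the error of a backward SDE by its mean-square terminal mismatch (Bender & Steiner, 2013; Han & Long, 2020). A cheating prover can concentrate that mismatch on rare events, so we need a bound in terms of the *probability* of a mismatch. We use the form of localization due to Lee & Vempala (2017). El Alaoui et al. (2022) used localization as a sampling algorithm.

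## 2 Preliminaries

Let $\mathcal F(d,\kappa)$ contain the differentiable $f:\mathbb R^d\to\mathbb R$ for which $f-|x|^2/2$ is convex and $\nabla f$ is $\kappa$-Lipschitz. Write $Z=\int e^{-f}$ and $\mu=e^{-f}/Z$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. Both parties can query $f$, and we count the verifier's queries in the worst case. Running times assume real arithmetic and exact Gaussian random variables.

**Definition 2.1 (Certified Sample).** A protocol with output $X$ *$(\eta,\beta)$-certifies a sample* if the following hold for every $f\in\mathcal F(d,\kappa)$.

1. **Completeness:** the honest prover is accepted with probability at least $1-\eta$.
2. **Soundness:** for every prover and every measurable $E$,
$$\Pr(\text{accept},\,X\in E)\le e^{\eta}\mu(E)+\beta .$$

Up to $\eta$ and $\beta$, a prover can therefore do no more than look at a true sample and decide whether to abort.

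**Definition 2.2 (Certified Integral).** A protocol with output $z$ *$\epsilon$-certifies $Z$* if, for every $f\in\mathcal F(d,\kappa)$, the honest prover is accepted with probability at least $3/4$, and every prover has $\Pr(\text{accept},\,|z-\log Z|\ge\epsilon)\le1/4$.

For $t\ge0$ and $y\in\mathbb R^d$, define the regularized objective
$$F_{t,y}(x)=f(x)+\tfrac t2|x|^2-\langle y,x\rangle .$$
Let $Z(t,y)=\int e^{-F_{t,y}}$. Let $\mu_{t,y}\propto e^{-F_{t,y}}$ have mean $M(t,y)$ and covariance $C(t,y)$. The Brascamp–Lieb (1976) and Cramér–Rao inequalities give, for smooth $\phi$,
$$\operatorname{Var}_{\mu_{t,y}}\phi\le\frac{\mathbb E_{\mu_{t,y}}|\nabla\phi|^2}{t+1},\qquad \frac{I}{t+\kappa}\preceq C(t,y)\preceq\frac{I}{t+1}. \tag{1}$$

## 3 Hidden Walls in Log-Concave Sampling

The following bounds allow private coins and any amount of interaction and computation.

**Theorem 3.1.**

*(a) A protocol that $(10^{-4},10^{-4})$-certifies a sample makes $\Omega(\sqrt{\min(\kappa,d)})$ queries, provided $\min(\kappa,d)\ge304$.*

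*(b) Let $\epsilon\le1/400$, $\kappa\ge608\log(1/\epsilon)$ and $d\ge\kappa/\epsilon$. A protocol that $\epsilon$-certifies $Z$ makes $\Omega\big(\sqrt\kappa/(\epsilon\sqrt{\log(1/\epsilon)})\big)$ queries.*

Appendix A.6 gives the proof. The prover claims a potential with a wall in each of many coordinates, while the true potential lacks one of them. A query beyond all the walls would ordinarily expose this. We add a convex term that takes over wherever many walls are crossed, so each query inspects only a few.

## 4 Log-Concave Sampling that is Efficient to Certify

Stochastic localization is the process
$$dy=M(t,y)\,dt+dW,\qquad dM=C(t,y)\,dW,$$
where $W$ is a Brownian motion. Computing $M$ and $C$ takes many queries. Our verifier asks the prover for the initial mean and for the covariances, but draws the noise and updates the mean itself.

### 4.1 A Run Checked by One Gradient

Given a tolerance $\alpha\in(0,1/2]$ and a small absolute constant $c\le1/4$, set
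$$T=\lceil4\kappa^2d/\alpha^2\rceil,\qquad h=1/\lceil d^2T^3/(c\alpha^4)\rceil,\qquad N=T/h,\qquad t_k=kh .$$

> **Algorithm 1: one localization run**
>
> 1. The Prover sends $m_0\in\mathbb R^d$. Set $y_0=0$ and $\Lambda_0=0$.
> 2. For $k=0,\dots,N-1$:
>    - The Prover sends a symmetric matrix $\Sigma_k$. The Verifier rejects unless $\frac{I}{t_k+\kappa}\preceq\Sigma_k\preceq\frac I{t_k+1}$.
>    - The Verifier publishes $\xi_k\sim\mathcal N(0,hI)$ and sets
> $$y_{k+1}=y_k+hm_k+\xi_k,\quad m_{k+1}=m_k+\Sigma_k\xi_k,\quad\Lambda_{k+1}=\Lambda_k+\langle m_k,\xi_k\rangle+\tfrac h2|m_k|^2 .$$
> 3. The Verifier queries $f$ at $m_N$. With $F=F_{T,y_N}$ and $g=\nabla F(m_N)$, it rejects if $|g|>\alpha$.
> 4. The Verifier outputs
> $$X\sim\mathcal N\Big(m_N-\frac g{T+\kappa},\frac I{T+\kappa}\Big),\qquad \ell=-F(m_N)+\frac d2\log\frac{2\pi}{T+\kappa}-\Lambda_N .$$

**Lemma 4.1.** *Let $f\in\mathcal F(d,\kappa)$, and consider any prover that Algorithm 1 rejects with probability $\gamma$.*

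*(a) For every measurable $E$, $\ \mathbb E\big[e^{\ell}\,\mathbf 1(\text{accept},\,X\in E)\big]\le Z\mu(E)$.*

*(b) For every $\theta\in(0,1]$, $\ \Pr(\text{accept},\,|\ell-\log Z|\ge\theta)\le160\sqrt\kappa\,(\gamma+\alpha)/\theta$.*

*(c) There is an honest prover with $\gamma\le\alpha$. Its expected time is polynomial in $d$, $\kappa$, $1/\alpha$ and $\log(2+|\nabla f(0)|)$.*

The proof occupies Appendices A.1–A.4, and part (b) is its core. Consider the scaled error $(1+t)(m-M)$, which is essentially what the final gradient measures. By strong convexity, its drift never points toward zero, apart from a negligible discretization term. The prover can therefore cancel an error only through the noise. The bounds on $\Sigma_k$ limit the total variance in the error's own direction to $2\kappa$, whatever the dimension. An error of size $a$ thus survives with probability $\Omega(a/\sqrt\kappa)$.

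### 4.2 Certification in $O(\sqrt\kappa)$ Gradients

> **Algorithm 2: interactive certification**
>
> **Input:** accuracy $\eta\in(0,1]$ and an integer $R\ge161\sqrt\kappa$.
>
> 1. The Prover announces a value $z$ for $\log Z$.
> 2. The parties perform $R+1$ consecutive runs of Algorithm 1 with $\alpha=\eta^2/(3000\sqrt\kappa(R+2))$.
> 3. The Verifier accepts if every run accepts and has $|\ell-z|\le\eta/4$. It outputs $z$ and the sample $X$ of the last run.

**Theorem 4.2.** *Let $\lambda=R/(161\sqrt\kappa)$. Algorithm 2 makes $R+1$ queries and $(\eta,e^{-\lambda/2})$-certifies a sample. For every prover and every $\epsilon\in[\eta,1]$,*
$$\Pr(\text{accept},\,|z-\log Z|\ge\epsilon)\le e^{-\lambda\epsilon/2}.$$
*The verifier's time is polynomial in $d,\kappa,R$ and $1/\eta$. The honest prover's expected time is polynomial in these and $\log(2+|\nabla f(0)|)$.*

See Appendix A.5 for the proof. Theorem 1.2 follows by taking $\lambda$ of order $\log(1/\beta)$ or $\log(1/\beta)/\epsilon$.

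The number of queries for a sample does not depend on $\eta$. A prover who understates $\log Z$ by $\Delta\le1$ can inflate probabilities in the last run by about $e^{\Delta}$. It survives the earlier runs with probability at most about $e^{-\Delta}$, and the two factors cancel.

All of the verifier's messages are fresh random draws. Anyone who trusts those draws and can query $f$ can recheck the transcript.

## 5 Exponential Mechanisms that are Efficient to Certify

Suppose a mechanism samples from $\mu_{\mathcal D}\propto e^{-f_{\mathcal D}}$ and is $(\epsilon_0,\delta_0)$-differentially private, with $f_{\mathcal D}\in\mathcal F(d,\kappa)$ for every dataset $\mathcal D$. After rescaling, an example is the unconstrained regularized exponential mechanism of Gopi et al. (2022) with smooth losses. One query is one pass over the data.

The transcript would reveal information about the data. We therefore let an ideal functionality run the verifier on the committed dataset and publish only $X$ or a rejection.

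**Corollary 5.1.** *Let $P_{\mathcal D}$ be the law of the published output, and $\gamma_{\mathcal D}$ the rejection probability, under any data-dependent prover. Put $\nu=e^\eta-1+e^{-\lambda/2}$. For adjacent $\mathcal D,\mathcal D'$ and measurable $E\subseteq\mathbb R^d$,*
$$P_{\mathcal D}(E)\le e^{\epsilon_0}P_{\mathcal D'}(E)+\delta_0+e^{\epsilon_0}\gamma_{\mathcal D'}+(1+e^{\epsilon_0})\nu .$$

*Proof.* Theorem 4.2 gives $P_{\mathcal D}(E)\le\mu_{\mathcal D}(E)+\nu$. Applied to $\mathcal D'$ and $\mathbb R^d\setminus E$, it gives $\mu_{\mathcal D'}(E)\le P_{\mathcal D'}(E)+\gamma_{\mathcal D'}+\nu$. Combine these with $\mu_{\mathcal D}(E)\le e^{\epsilon_0}\mu_{\mathcal D'}(E)+\delta_0$. ∎

Up to $\nu$, this has the form of the dishonest-curator guarantee of Bell et al. (2024).

## 6 Certifying Volumes

Convexity also turns a local check into a global guarantee for convex bodies. Approximating the volume within a small constant relative error takes $\Omega(d^2/\log d)$ membership queries, even with unlimited computation (Rademacher & Vempala, 2008). In that model, certification is almost quadratically cheaper.

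Call an output $v$ *correct* if $(1-\epsilon)v\le\operatorname{vol}K\le(1+\epsilon)v$. We require the completeness and soundness probabilities of Definition 2.2.

**Theorem 6.1.** *Let $d\ge2$ and $\epsilon\le1/4$. With unrestricted computation and proof length, the volume of a convex body $K\subset\mathbb R^d$ can be certified with one message and $O(d\sqrt{\log d}/\epsilon)$ membership queries. Every protocol needs at least $d/4$ queries.*

The prover names a polytope, and the verifier checks that dilating it would capture almost no further volume of $K$. Appendix A.7 has the details.

## 7 Discussion

**Where Convexity Enters.** Lemma 4.1(a) uses only smoothness, and it prevents the prover from overstating $Z$. Excluding an understated $Z$ means showing that no mass lies in places the verifier never visits. Convexity makes this possible, just as it lets one gradient exclude a distant minimizer in Bell et al. (2025).

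**Current Limitations.** The savings are in evaluations of $f$. The number of rounds is a large polynomial that we have not optimized, and we ran no experiments. Membership of $f$ in $\mathcal F(d,\kappa)$ is a promise. Corollary 5.1 assumes an ideal functionality, and a cryptographic implementation would need a finite-precision analysis. The optimal query count for $d\ll\kappa$ remains open, as does a polynomial-time version of Theorem 6.1.

## 8 Conclusion

In high dimension, certifying a smooth strongly log-concave sample takes $\Theta(\sqrt\kappa)$ gradients, and certifying its normalizing constant takes $\tilde\Theta(\sqrt\kappa/\epsilon)$. Neither cost grows with the dimension, although the cost of performing either task does. The gradient test for regularized minimizers thus extends to distributions, once the verifier controls the noise along the localization path.

## References

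- Aaronson (2008). Quantum certificate complexity. *JCSS*.
- Bell, Goldwasser, Kim, Watson (2024). Certifying private probabilistic mechanisms. *CRYPTO*.
- Bell, Thudi, Franzese-McLaughlin, Papernot, Goldwasser (2025). Efficient public verification of private ML via regularization. arXiv:2512.04008.
- Bender, Steiner (2013). A posteriori estimates for backward SDEs. *SIAM/ASA J. Uncertain. Quantif.*
- Biswas, Cormode (2022). Verifiable differential privacy. arXiv:2208.09011.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Canetti, Linder, Wagaman (2025). Refereed learning. arXiv:2510.05440.
- Chen, Chewi, Rakhlin, Zhang (2026a). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
- Chen, Chewi, Lu, Zhang (2026b). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
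- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Durmus, Moulines (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*.
- El Alaoui, Montanari, Sellke (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Ge, Lee, Lu (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*.
- Goldwasser, Sipser (1986). Private coins versus public coins in interactive proof systems. *STOC*.
- Gopi, Lee, Liu (2022). Private convex optimization via exponential mechanism. *COLT*.
- Gorham, Mackey (2015). Measuring sample quality with Stein's method. *NeurIPS*.
- Grosse, Ghahramani, Adams (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint.
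- Han, Long (2020). Convergence of the deep BSDE method for coupled FBSDEs. *Probab. Uncertain. Quant. Risk*.
- Holenstein, Künzler (2013). A protocol for generating random elements with their probabilities. arXiv:1312.2483.
- Kannan, Lovász, Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*
- Kwon, Fan (2025). Verifiable exponential mechanism for median estimation. arXiv:2505.16246.
- Lee, Vempala (2017). Eldan's stochastic localization and the KLS hyperplane conjecture. *FOCS*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Neal (2001). Annealed importance sampling. *Stat. Comput.*
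- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- Pang, Garg, Liu, Xiao, Smith, Zheng, Wang (2026). Noisette: certifying differential privacy mechanisms efficiently. ePrint 2026/074.
- Rademacher, Vempala (2008). Dispersion of mass and the complexity of randomized geometric algorithms. *Adv. Math.*
- Richter, Berner (2023). Improved sampling via learned diffusions. arXiv:2307.01198.

## A Proofs

### A.1 Setup for Lemma 4.1

Parts (a) and (b) are preserved by averaging, so for them we fix the prover's coins. If the prover stops or sends an illegal message, the run is rejected. For the analysis we continue such a run with legal default messages, so that every variable is always defined.

**The final step.** Write $M=M(T,y_N)$. Integration by parts gives $\mathbb E\nabla F=0$ under $\mu_{T,y_N}$. Hence, by (1),
$$|\nabla F(M)|=|\nabla f(M)-\mathbb E\nabla f|\le\kappa\sqrt{d/T}\le\alpha/2 .$$
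Since $F$ is $(T+1)$-strongly convex and $(T+\kappa)$-smooth,
$$(T+1)|m_N-M|-\alpha/2\le|g|\le(T+\kappa)|m_N-M|+\alpha/2. \tag{2}$$

Let $p$ be the density of $X$ given the transcript, and let
$$\omega=e^{\ell+\Lambda_N}=e^{-F(m_N)}\big(2\pi/(T+\kappa)\big)^{d/2}.$$
Smoothness and completing the square give $F(x)\le F(m_N)+\frac{T+\kappa}2\big|x-m_N+\frac g{T+\kappa}\big|^2$. Equivalently,
$$\omega\,p(x)\le e^{-F(x)}\quad\text{for all }x. \tag{3}$$
Integrating (3), and integrating the quadratic lower bound on $F$ from strong convexity, shows that whenever $|g|\le\alpha$,
$$0\le\log\frac{Z(T,y_N)}\omega\le\frac{|g|^2}{2(T+1)}+\frac d2\log\frac{T+\kappa}{T+1}\le\alpha. \tag{4}$$

**Continuous time.** Realize $\xi_k=W(t_{k+1})-W(t_k)$ for a Brownian motion $W$. For $t\in[t_k,t_{k+1})$ define
$$\Sigma(t)=\Sigma_k,\qquad j(t)=\Sigma_k\big(W(t)-W(t_k)\big),\qquad m(t)=m_k+j(t),$$
$$y(t)=y_k+(t-t_k)m_k+W(t)-W(t_k).$$
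Then $m$ and $y$ are continuous, $dm=\Sigma\,dW$, and $dy=(m-j)\,dt+dW$. Also $\mathbb E|j(t)|^2\le dh$. With $J=\int_0^T|j|\,dt$, the choice of $h$ gives
$$\mathbb EJ\le\alpha^2/2,\qquad\mathbb E\int_0^T|j|^2dt\le\alpha^2/2,\qquad h^2T\le1. \tag{5}$$

The function $Z(t,y)$ is smooth and solves $\partial_tZ+\frac12\Delta_yZ=0$. Its logarithm has gradient $M$ and Hessian $C$ in $y$. From now on we evaluate $M$ and $C$ at $(t,y(t))$. Itô's formula gives
$$d\log Z(t,y)=\langle M,dy\rangle-\tfrac12|M|^2dt,\qquad dM=C\,(dy-M\,dt). \tag{6}$$
The error $r=m-M$ therefore satisfies
$$dr=-C(r-j)\,dt+(\Sigma-C)\,dW. \tag{7}$$

### A.2 Proof of Lemma 4.1(a)

Each $m_k$ is a function of $y_0,\dots,y_k$. So the law of $(y_1,\dots,y_N)$ has density $e^{\Lambda_N}$ with respect to a random walk with $\mathcal N(0,hI)$ steps. By (3),
$$\mathbb E[e^\ell\mathbf 1(X\in E)]\le\mathbb E\Big[e^{-\Lambda_N}\int_Ee^{-F_{T,y_N}}\Big]=\int_Ee^{-f(x)}\,\mathbb E_{y\sim\mathcal N(0,TI)}\big[e^{\langle y,x\rangle-T|x|^2/2}\big]dx=Z\mu(E).\qquad∎$$

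### A.3 Proof of Lemma 4.1(b)

Let $u(t)=(1+t)r(t)$, $S=\sup_{t\le T}|u(t)|$, and $\Gamma=5\sqrt\kappa(\gamma+\alpha)$.

**Step 1: errors survive.** We show that
$$\Pr(S\ge a)\le\Gamma/a\quad\text{for all }a\in(0,1]. \tag{8}$$
We may assume $a>5\alpha$, since otherwise $\Gamma/a\ge1$. By (7),
$$du=\Big(\frac I{1+t}-C\Big)u\,dt+(1+t)Cj\,dt+D\,dW,\qquad D=(1+t)(\Sigma-C).$$
By (1), the first matrix is positive semidefinite and $\|(1+t)C\|\le1$.

On $[t_k,t_{k+1})$, both $\Sigma$ and $C$ have spectrum in $[\frac1{t+\kappa},\frac1{t_k+1}]$. Thus $\|D\|\le h+\frac{\kappa-1}{t+\kappa}$, and
$$\int_0^T\|D\|^2dt\le2h^2T+2(\kappa-1)^2/\kappa\le2\kappa .$$

Let $\tau$ be the first time that $|u|\ge a$. Apply Itô's formula to the convex function $\sqrt{|u|^2+b^2}$, discard the nonnegative terms, and let $b\to0$. On $\{\tau\le T\}$ this gives
$$|u(T)|\ge a+\Xi-J,\qquad\Xi=\int_\tau^T\langle\hat u,D\,dW\rangle,$$
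where $\hat u=u/|u|$, with $\hat u=0$ when $u=0$.

The integral $\Xi$ has quadratic variation at most $2\kappa$. Condition on the past at time $\tau$. By the Dambis–Dubins–Schwarz theorem, $\Xi$ is at least the minimum of a standard Brownian motion on $[0,2\kappa]$. By the reflection principle, $\Xi>-a/2$ with conditional probability at least
$$\Pr\big(|\mathcal N(0,1)|<a/\sqrt{8\kappa}\big)\ge0.68\,a/\sqrt{8\kappa}\ge a/(5\sqrt\kappa).$$
If also $J\le\alpha/2$, then $|u(T)|>2\alpha$, and the verifier rejects by (2). By (5), $\Pr(J>\alpha/2)\le\alpha$. Hence $\Pr(S\ge a)\cdot a/(5\sqrt\kappa)\le\gamma+\alpha$, which is (8).

**Step 2: small errors give an accurate weight.** We may assume $\theta\ge4\alpha$, since otherwise the claimed bound exceeds one. Let $v=r-j$. We have
$$\Lambda_N=\int_0^T\langle m-j,dy\rangle-\frac12\int_0^T|m-j|^2dt,$$
so (6) gives
$$Y:=\log Z(T,y_N)-\log Z-\Lambda_N=-\int_0^T\langle v,dW\rangle-\frac12\int_0^T|v|^2dt .$$
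If the run is accepted and $|\ell-\log Z|\ge\theta$, then $|Y|\ge3\theta/4$ by (4).

Now let $\tau$ be the first time that $|u|\ge\theta$, capped at $T$, and let $V=\int_0^\tau|v|^2dt$. Since $\int_0^\infty(1+t)^{-2}dt=1$,
$$V\le2\min(S,\theta)^2+2\int_0^T|j|^2dt .$$
By (8), $\mathbb E\min(S,\theta)^2=\int_0^\theta2a\Pr(S\ge a)\,da\le2\Gamma\theta$. With (5), $\mathbb EV\le4\Gamma\theta+\alpha^2\le5\Gamma\theta$.

If $|Y|\ge3\theta/4$, then at least one of the following holds:
$$S\ge\theta,\qquad\Big|\int_0^\tau\langle v,dW\rangle\Big|\ge\theta/2,\qquad V\ge\theta/2 .$$
By (8), the Itô isometry and Markov's inequality, their probabilities are at most $\Gamma/\theta$, $20\Gamma/\theta$ and $10\Gamma$. The sum is at most $31\Gamma/\theta\le160\sqrt\kappa(\gamma+\alpha)/\theta$. ∎

### A.4 Proof of Lemma 4.1(c)

**The prover.** The honest prover sends estimates with
$$\mathbb E|m_0-M(0,0)|^2\le h,\qquad\mathbb E\|\Sigma_k-C(t_k,y_k)\|^2\le h .$$
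Each $\mu_{t,y}$ has condition number at most $\kappa$. Gradient descent followed by the unadjusted Langevin algorithm samples it to any inverse-polynomial Wasserstein-2 error in polynomial time (Durmus & Moulines, 2019). The prover takes empirical moments of polynomially many such samples. It clips the eigenvalues of $\Sigma_k$ to the legal interval, which by (1) cannot increase the Frobenius error.

**The covariance changes little within a step.** Fix $t\in[t_k,t_{k+1}]$ and suppose $|r(t_k)|\le1$. Let $b=W(t)-W(t_k)$. Then $\mu_{t,y(t)}\propto e^{\psi}\mu_{t_k,y_k}$ for a quadratic $\psi$ with $\nabla\psi(x)=b+(t-t_k)(m_k-x)$.

For $s\in[0,1]$, let $\mu^s\propto e^{s\psi}\mu_{t_k,y_k}$ have mean $M^s$. Let $A=\max_s(\mathbb E_{\mu^s}|\nabla\psi|^2)^{1/2}$. Each $\mu^s$ has the form $\mu_{t',y'}$, so (1) applies to it. For a unit vector $w$, Cauchy–Schwarz and (1) give
$$\Big|\frac d{ds}\langle w,M^s\rangle\Big|=\big|\operatorname{Cov}_{\mu^s}(\langle w,x\rangle,\psi)\big|\le A,$$
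$$\Big|\frac d{ds}\operatorname{Var}_{\mu^s}\langle w,x\rangle\Big|=\big|\operatorname{Cov}_{\mu^s}(\langle w,x-M^s\rangle^2,\psi)\big|\le2A .$$
The first bound implies $A\le|b|+h(1+A+\sqrt d)$, so $A\le2|b|+4h\sqrt d$. The second then gives
$$\|C(t,y(t))-C(t_k,y_k)\|\le4|b|+8h\sqrt d. \tag{9}$$

**The error stays small.** Let $\rho=\alpha/(2(T+\kappa))$. Let $\tau$ be the first time that $|r|\ge\rho$, capped at $T$. By (7), the drift of $|r|^2$ is
$$-2r^\top Cr+2r^\top Cj+\|\Sigma-C\|_F^2\le|j|^2+d\,\|\Sigma-C\|^2 .$$
By (9), the right side has expectation $O(d^2h)$ on $\{t<\tau\}$. Hence $\mathbb E|r(\tau)|^2=O(d^2Th)$, and
$$\Pr(|r(\tau)|\ge\rho)=O(d^2T^3h/\alpha^2)\le\alpha$$
when $c$ is small enough. Outside this event $|r(T)|<\rho$, so $|g|\le\alpha$ by (2). ∎

### A.5 Proof of Theorem 4.2

**Completeness.** The prover privately simulates one honest run and announces its $\ell$ as $z$. By Lemma 4.1(b,c), an honest run is accepted with $|\ell-\log Z|<\eta/8$, except with probability at most $2561\sqrt\kappa\,\alpha/\eta$. A union bound over the $R+2$ runs gives failure probability at most $\eta$.

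**Soundness.** Condition on $z$. Put $\Delta=|z-\log Z|$, $\bar\Delta=\min(1,\Delta)$ and $\sigma=\eta/4$. Say that a run *passes* if it is accepted with $|\ell-z|\le\sigma$.

Suppose $\bar\Delta>2\sigma$, and let $q$ be the probability that a run passes, given any earlier history. A passing run has $|\ell-\log Z|\ge\theta:=\bar\Delta-\sigma$. The run's rejection probability is at most $1-q$. Since $160\sqrt\kappa\,\alpha\le\sigma$, Lemma 4.1(b) gives
$$\theta q\le160\sqrt\kappa\,(1-q)+\sigma,\qquad\text{so}\qquad1-q\ge\frac{\bar\Delta-2\sigma}{161\sqrt\kappa}.$$
For every value of $\Delta$, therefore,
$$\Pr(\text{the first }R\text{ runs pass})\le\exp\big(-\lambda(\bar\Delta-2\sigma)_+\big). \tag{10}$$
If $\Delta\ge\epsilon$ with $\epsilon\in[\eta,1]$, this is at most $e^{-\lambda\epsilon/2}$. This proves the claim about $z$.

If $\Delta>1$, then (10) is at most $e^{-\lambda/2}$. Suppose instead that $\Delta\le1$. A passing last run has $e^\ell\ge Ze^{-\Delta-\sigma}$. By Lemma 4.1(a), given any history, it passes with $X\in E$ with probability at most $e^{\Delta+\sigma}\mu(E)$. Multiplying by (10) and using $\lambda\ge1$,
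$$\Pr(\text{accept},\,X\in E)\le e^{3\sigma}\mu(E)\le e^\eta\mu(E).\qquad∎$$

### A.6 Proof of Theorem 3.1

We construct many alternatives to one potential, each visible to few queries. The final averaging step is the usual one for randomized certificates (Aaronson, 2008).

**Construction.** Let $H(v)$ equal $0$ for $v\le0$, equal $v^2/2$ on $[0,1]$, and equal $v-1/2$ for $v\ge1$. It is convex, with $H',H''\in[0,1]$ and $(H')^2\le2H$. Fix $w\ge1$ and $s\ge4w$, and put
$$p=e^{-w^2/2}/w,\qquad k=\lfloor s^2e^{w^2/2}/w\rfloor,\qquad L=16s/w .$$
We work in $\mathbb R^k$. For $d>k$, append independent standard Gaussian coordinates. Define
$$a_j=H\big(s(x_j-w)\big),\qquad b_j=H\big(s(x_j-w)+1\big),$$
$$B=\sum_jb_j,\qquad A_0=\sum_ja_j,\qquad A_i=A_0-a_i\quad(1\le i\le k).$$
Then $0\le A_i\le B$. For $0\le i\le k$, let
$$f_i(x)=\tfrac12|x|^2+A_i+L\,H\Big(\frac{2B-L-A_i}L\Big).$$

**Regularity.** The function $(a,b)\mapsto a+LH((b-a)/L)$ is convex and nondecreasing in each argument. So $f_i-|x|^2/2$ is convex, and $f_i\le f_0$. The gradient of $f_i$ is locally Lipschitz, and almost everywhere
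$$\nabla^2f_i\preceq(1+2s^2)I+\frac{|\nabla(2B-A_i)|^2}L\,\mathbf 1(2B-A_i\le2L)\,I .$$
Where the indicator is one, $B\le2L$, so
$$|\nabla(2B-A_i)|^2\le4s^2\sum_jH'\big(s(x_j-w)+1\big)^2\le8s^2B\le16s^2L .$$
Thus every $f_i$ has a $19s^2$-Lipschitz gradient.

**A query sees few alternatives.** Where $B>2L$, every $f_i$ equals $|x|^2/2+2B-3L/2$. Where $x_i<w$, we have $f_i=f_0$. Both regions are open. If $B(x)\le2L$, then at most $4L$ coordinates have $x_j\ge w$, since each contributes at least $1/2$ to $B$. So any query distinguishes at most $4L$ of the $f_i$ from $f_0$.

Fix a verifier with $Q$ queries, and let the prover act honestly for $f_0$. Use the same coins with oracle $f_0$ and with oracle $f_i$. The executions agree unless a query of the first one distinguishes $f_i$. Averaging over $i$, there is some $i\ge1$ for which the two output laws have total variation distance at most
$$4LQ/k\le128\,Q\,pw/s. \tag{11}$$

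**Each alternative has more mass.** Let $\zeta=\int\exp\big(-x^2/2-H(s(x-w))\big)dx$, so that $\sqrt{\pi/2}\le\zeta\le\sqrt{2\pi}$ and $Z_0\le\zeta^k$. Under the corresponding one-dimensional probability density,
$$\mathbb Eb_j\le\frac{e^{-(w-1/s)^2/2}}{s\zeta}\int_{-1}^\infty H(v+1)e^{-H(v)}dv\le\frac{e^{1/4-w^2/2}}{s\zeta}\Big(\frac16+\frac32\sqrt e\Big)\le\frac{3e^{-w^2/2}}s .$$
By Markov's inequality, the event $G_i=\{\sum_{j\ne i}b_j\le6s/w\}$ has probability at least $1/2$ under the product of these densities.

On $G_i\cap\{x_i\le w+1/w\}$ we have $B\le L/2$. There $f_i=|x|^2/2+A_i$ and $f_0=f_i+a_i$. If also $x_i\ge w+1/(2w)$, then $a_i\ge3/2$. Since $f_i\le f_0$ everywhere,
$$Z_i-Z_0\ge(1-e^{-3/2})\cdot\frac{\zeta^{k-1}}2\cdot\frac{e^{-w^2/2-3/2}}{2w},\qquad\text{so}\qquad\frac{Z_i}{Z_0}\ge1+\frac p{64}. \tag{12}$$

**Part (a).** Take $w=1$ and $s=\sqrt{\min(\kappa,d)/19}$. Then $s\ge4$ and $k\le d$. Let $\mu_i\propto e^{-f_i}$ and $E=\{x_i<1\}$. Integrating over $G_i\cap\{x_i\le0\}$ shows that $\mu_0(E)\ge1/4$. Also $\mu_i(E)=\mu_0(E)Z_0/Z_i$, so (12) gives $\mu_0(E)-\mu_i(E)\ge0.002$.

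With oracle $f_0$, completeness and soundness for the complement of $E$ give $\Pr(\text{accept},X\in E)\ge\mu_0(E)-0.0004$. With oracle $f_i$, soundness bounds this probability by $\mu_i(E)+0.0003$. So the distance in (11) is at least $0.001$, and $Q=\Omega(s)$.

**Part (b).** Choose $w$ so that $p=200\epsilon$, and take $s=\sqrt{\kappa/19}$. Then $1\le w\le\sqrt{2\log(1/\epsilon)}$, $s\ge4w$ and $k\le\kappa/\epsilon\le d$. By (12), $\log Z_i-\log Z_0\ge2\epsilon$.

The event that the verifier accepts with $|z-\log Z_0|<\epsilon$ has probability at least $1/2$ with oracle $f_0$. It has probability at most $1/4$ with oracle $f_i$. By (11), $Q=\Omega(s/(\epsilon w))$. ∎

### A.7 Proof of Theorem 6.1

We use three published facts.

1. A convex body with centroid $0$ and identity covariance contains the unit ball (Kannan et al., 1995).
2. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász & Vempala, 2007).
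3. Let $\nu$ be log-concave on $\mathbb R^d$ with covariance at most $\sigma^2I$. Every Borel set $A$ has boundary measure $\Omega\big(\min(\nu(A),1-\nu(A))/(\sigma\sqrt{\log d})\big)$ (Klartag, 2023).

**Protocol.** The prover sends a full-dimensional polytope $P$. Choose coordinates in which $P$ has centroid $0$ and identity covariance. The verifier checks that $\lceil2/\epsilon\rceil$ uniform points of $P$ lie in $K$. It then projects $O(d\sqrt{\log d}/\epsilon)$ further uniform points radially onto $\partial P$ and checks that they lie outside $K$. It outputs $\operatorname{vol}P$.

An honest prover chooses $P$ with $K\subset\operatorname{int}P$ and $\operatorname{vol}(P\setminus K)\le\epsilon\operatorname{vol}(P)/12$. It is accepted with probability at least $3/4$.

**Soundness.** If $\operatorname{vol}(K\cap P)<(1-\epsilon)\operatorname{vol}P$, the first test passes with probability at most $e^{-2}$. Otherwise, an incorrect output means that $\operatorname{vol}K>(1+\epsilon)\operatorname{vol}P$. Choose $t>1$ so that $K'=K\cap tP$ has volume exactly $(1+\epsilon)\operatorname{vol}P$. Let $\nu$ be uniform on $K'$. Then $\min(\nu(P),1-\nu(P))\ge\epsilon/2$.

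For each unit vector $w$, Chebyshev's inequality in $P$ gives
$$\nu(|\langle w,x\rangle|\le2)\ge\frac{3/4-\epsilon}{1+\epsilon}\ge\frac25 .$$
By Fact 2, $\nu$ has covariance at most $100I$. By Fact 3, $\partial P\cap K$ has area $\Omega(\epsilon\operatorname{vol}(P)/\sqrt{\log d})$.

A radially projected point has density $\langle x,n(x)\rangle/(d\operatorname{vol}P)$ on $\partial P$, where $n(x)$ is the outer unit normal. By Fact 1, this is at least $1/(d\operatorname{vol}P)$. Each such point therefore lies in $K$ with probability $\Omega(\epsilon/(d\sqrt{\log d}))$. With a suitable constant, the second test passes with probability at most $1/4$.

**Lower bound.** Let $K_0=[-1,1]^d$, and obtain $K_i$ by replacing the constraint $x_i\le1$ with $x_i\le3$. The volume doubles, so no output is correct for both $K_0$ and $K_i$. The sets $K_i\setminus K_0$ are disjoint, so each query distinguishes at most one $K_i$ from $K_0$. The averaging argument of Appendix A.6 gives $Q/d\ge1/4$. ∎
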